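\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{thm-restate}
\usepackage{hyperref}
\usepackage[hmargin=2.5cm,vmargin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}

\newcommand{\CI}{\textsf{CI}\xspace}
\newcommand{\DT}{\textsf{DT}\xspace}
\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\DTS}{\textsc{DTS}\xspace}
\newcommand{\DTD}{\textsc{DTD}\xspace}
\newcommand{\DTSO}{\textsc{DTSO}\xspace}
\newcommand{\DTDO}{\textsc{DTDO}\xspace}
\newcommand{\IS}{\textsc{Independent Set}\xspace}
\newcommand{\PVC}{\textsc{Partial Vertex Cover}\xspace}
\newcommand{\NPoly}{$\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$\xspace}
\newcommand{\dm}{\delta_{max}}
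\newcommand{\Solve}{\mathsf{Solve}}

\begin{document}

\begin{frontmatter}
\title{Small Decision Trees with Few Outliers: Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The problems \DTSO and \DTDO ask for a decision tree of size at most $s$, respectively depth at most $d$, that misclassifies at most $t$ of the given examples. Let $\dm$ be the largest Hamming distance between a positive and a negative example. Gahlawat and Zehavi proved that these problems are W[1]-hard parameterized by $s$ and $d$ even if $\dm\le 3$. We prove this theorem by one short reduction directly from \IS. It treats size and depth together, uses distinct Boolean examples, and is verified by looking at a single leaf. We also give short proofs of their two principal companion results. Fixed-parameter tractability in $s+\dm+t$ and $d+\dm+t$, previously obtained by adapting the algorithm of Eiben et al., follows from a self-contained four-step recursion. The kernelization lower bound for depth follows from the pigeonhole principle.
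\end{abstract}
\end{frontmatter}

\section{Introduction}

A decision tree labels a data point by comparing its features with thresholds, one at a time. Trees with few comparisons are easy to read and to evaluate, but optimal trees are NP-hard to find~\cite{HR}. Parameterized complexity asks which aspects of the data and of the tree are responsible for this hardness.

The data form a \textit{classification instance} (\CI) $E$: a set of positive and negative examples over a feature set $F$. An example that a decision tree (\DT) labels wrongly is an \textit{outlier}. In \DTSO (resp., \DTDO) one seeks a \DT of size at most $s$ (resp., depth at most $d$) with at most $t$ outliers. The case $t=0$ is called \DTS (resp., \DTD). Two further parameters describe the data: no feature takes more than $D_{max}$ values, and no two oppositely labeled examples differ in more than $\dm$ features. Section~\ref{S:prelim} has the formal definitions.

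\medskip
\noindent\textbf{Previous Work.}
Ordyniak and Szeider~\cite{OS} showed that \DTS is \FPT in $s+\dm+D_{max}$, and Eiben et al.~\cite{EOPS} removed $D_{max}$ from the parameter. Both results also hold for depth. The main theorem of Gahlawat and Zehavi~\cite{GZ} says that outliers destroy this tractability: \DTSO and \DTDO are W[1]-hard already for $\dm\le3$. Their reduction starts from \PVC. It places many copies of an instance along a feature with a large domain, exponentially many in the case of depth, and then finds a copy that has few outliers and is not cut by any threshold on that feature.

The closest work to ours is a simpler reduction by Harviainen, Sommer, and Sorge~\cite[Theorem~3.1]{HSS}, also from \PVC. It uses many identical positive examples, which gives $\dm=D_{max}=2$ and lets them assume that the test nodes form a path. Their theorem concerns size only, and their instance is a multiset, whereas a \CI in~\cite{GZ} is a set. They announce a modification that makes the examples distinct, but the proof in the arXiv version does not carry it out.

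\medskip
\noindent\textbf{Our Contribution.}
We prove the main theorem of~\cite{GZ} in full, with the additional restriction $D_{max}=2$.

\begin{restatable}{theorem}{WHard}\label{th:hard}
\DTSO and \DTDO are W[1]-hard parameterized by $s$ and $d$, respectively, even if $\dm\le3$ and $D_{max}=2$. In particular, they are W[1]-hard parameterized by $s+\dm$ and $d+\dm$, respectively.
\end{restatable}

The proof needs no copies of the instance, unlike~\cite{GZ}. Unlike both earlier proofs, it needs no normal form for the tree and does not rely on the hardness of \PVC. Its ingredients have clear precedents. Encoding edges as negative examples is due to~\cite{OS}. Outweighing the outlier budget with positive examples appears in~\cite{HSS}, and giving each of them a private feature may well be the modification intended there. Equalizing degrees with pendant edges is how Guo, Niedermeier, and Wernicke~\cite{GNW} proved \PVC hard. Here one set of dummy features performs both paddings, and it suffices to examine the leaf reached by the zero vector.

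The hardness theorem is paired in~\cite{GZ} with the following algorithmic result, where the saving is larger.

\begin{restatable}{theorem}{FPTT}\label{th:fpt}
\DTSO is \FPT parameterized by $s+\dm+t$, and \DTDO is \FPT parameterized by $d+\dm+t$.
\end{restatable}

The proof in~\cite{GZ} enumerates support sets and then sketches how to adapt the tree patterns and branching sets of~\cite{EOPS}. We use none of these notions, and for $t=0$ we reprove the tractability result of~\cite{EOPS}. The idea is that a failed search for a smaller tree yields a few examples that certify the failure, and the root of any solution must separate two of them. We borrow binary search on thresholds from~\cite{OS}; it is combined with a division of the outlier budget in~\cite{HSS}. Drawing candidate features from a few examples also underlies~\cite{EOPS} and the witness trees of Komusiewicz et al.~\cite{KKSS}.

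Lastly, the single-leaf argument gives the main kernelization lower bound of~\cite{GZ}, without the separating blocks and the rearrangement of the tree used there.

\begin{restatable}{theorem}{NoKernel}\label{th:kernel}
Unless \NPoly, \DTD has no polynomial compression parameterized by $d+|F|$, even if $\dm\le3$.
\end{restatable}

\section{Preliminaries}\label{S:prelim}

We write $[n]=\{1,\dots,n\}$. Graphs are finite and simple.

\medskip
\noindent\textbf{Classification Problems.}
An \textit{example} over a finite feature set $F$ is a function $e\colon F\to\mathbb Z$. A \CI is a finite set $E$ of examples, partitioned into positive examples $E^+$ and negative examples $E^-$. The parameter $\dm$ is the maximum of $|\{f: e(f)\ne e'(f)\}|$ over $e\in E^+$ and $e'\in E^-$, and $D_{max}$ is the maximum of $|\{e(f):e\in E\}|$ over $f\in F$. For $X\subseteq E$, put $X[f\le a]=\{e\in X: e(f)\le a\}$, and similarly for other comparisons.

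\medskip
\noindent\textbf{Decision Trees with Outliers.}
A \DT is a rooted binary tree whose leaves are labeled positive or negative. Every other node is a \textit{test node}: it has two children, a feature $f$, and a threshold $\lambda\in\mathbb Z$. It sends $e$ left if $e(f)\le\lambda$ and right otherwise. Thus each example travels from the root to one leaf, and it is an \textit{outlier} if its label differs from that of the leaf. The \textit{size} of a \DT counts all its test nodes, and the \textit{depth} counts those on a longest root-to-leaf path.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\DTSO (resp., \DTDO)\\
\textbf{\textsf{Input}}: A \CI $E$ and nonnegative integers $s,t$ (resp., $d,t$).\\
\textbf{\textsf{Question}}: Does some \DT of size at most $s$ (resp., depth at most $d$) have at most $t$ outliers in $E$?}}
\end{center}

Both lower bounds use two standard facts. The first is the familiar bound of certificate complexity by depth; see~\cite{BW}.

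\begin{observation}\label{O:path}
\emph{(a)} For every \DT of depth at most $k$ and every $x\colon F\to\mathbb Z$, there is a set $S$ of at most $k$ features such that all examples agreeing with $x$ on $S$ reach the same leaf.

\emph{(b)} For every set $S$ of $\{0,1\}$-valued features, there is a \DT $T_S$ of size and depth $|S|$ that labels an example positive iff it is zero on $S$.
\end{observation}
\begin{proof}
For (a), take the features tested on the path of $x$. For (b), test the features of $S$ in turn, answer negative at the first $1$, and answer positive if there is none.
\end{proof}

\medskip
\noindent\textbf{Parameterized Complexity.}
We follow the terminology of~\cite{book}. The only outside results in our proofs are two textbook sources of hardness, one for each lower bound.

\begin{proposition}[\cite{DF}]\label{P:IS}
\IS, which asks whether a graph has $k$ pairwise nonadjacent vertices, is W[1]-hard parameterized by $k$.
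\end{proposition}

\begin{proposition}[AND-cross-composition \cite{BJK,Drucker}]\label{P:AND}
Let $Q$ be a parameterized problem. Suppose that a polynomial-time algorithm maps graphs $G_1,\dots,G_N$ on $[n]$ and an integer $k\le n$ to an instance of $Q$ whose parameter is polynomially bounded in $n+\log N$, and which is a Yes-instance iff every $G_j$ has a vertex cover of size at most $k$. Then $Q$ has no polynomial compression unless \NPoly.
\end{proposition}

\section{Hardness for \DTSO and \DTDO}\label{S:hard}

\subsection{Construction.}
Let $(G,k)$ be an instance of \IS with vertex set $V$, where $n=|V|\ge2$ and $k\ge1$. The features are the $n$ vertices and $n^2$ \textit{dummy features} $z_{u,v}$, one for each $(u,v)\in V\times V$. All values are $0$ or $1$, and we identify an example with the set of features on which it is $1$. For every $(u,v)\in V\times V$, including $u=v$, the set $E$ contains
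\begin{itemize}
\item the positive example $\{z_{u,v}\}$;
\item the negative example $\{u,v\}$ if $uv$ is an edge, and the negative example $\{u,z_{u,v}\}$ otherwise.
\end{itemize}
The two orientations of an edge give the same negative example, which is included only once. Set $s=d=k$ and $t=|E^-|-kn$. Positive examples have one element and negative examples have two, so $\dm\le3$.

\subsection{W[1]-hardness proof.}

\begin{observation}\label{O:count}
A set $S$ of at most $k$ features meets at least $kn$ negative examples iff $S$ is an independent set of $k$ vertices.
\end{observation}
\begin{proof}
A vertex lies in exactly $n$ negative examples, and a dummy feature in at most $1<n$. So $S$ meets at least $kn$ of them iff it consists of $k$ vertices, no two of which lie in a common negative example. Two vertices lie in a common negative example iff they are adjacent.
\end{proof}

\begin{lemma}\label{L:hard}
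The following are equivalent.
\begin{enumerate}
\item[(i)] $G$ has an independent set of size $k$.
\item[(ii)] Some \DT of size at most $k$ has at most $t$ outliers in $E$.
\item[(iii)] Some \DT of depth at most $k$ has at most $t$ outliers in $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)$\Rightarrow$(ii). Let $S$ be such a set. No positive example meets $S$, so the outliers of $T_S$ are the negative examples disjoint from $S$. By Observation~\ref{O:count}, there are at most $t$ of them.

(ii)$\Rightarrow$(iii). Depth never exceeds size.

(iii)$\Rightarrow$(i). Observation~\ref{O:path}(a), applied to the zero vector, gives a set $S$ of at most $k$ features such that all examples disjoint from $S$ reach one leaf. At least $n^2-k>n^2-kn\ge t$ of these examples are positive, so the leaf is positive. Hence at most $t$ of them are negative, that is, $S$ meets at least $kn$ negative examples. Now apply Observation~\ref{O:count}.
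\end{proof}

\WHard*
\begin{proof}
If $t<0$, then $(G,k)$ is a No-instance by Observation~\ref{O:count}, and we output a fixed No-instance with one Boolean feature. Otherwise we output $(E,k,t)$. This takes polynomial time, so Lemma~\ref{L:hard} and Proposition~\ref{P:IS} give the theorem.
\end{proof}

If repeated examples are allowed, one can erase the dummy features and keep the resulting multiplicities. The same argument then gives the bound $\dm\le2$ of~\cite{HSS}, for depth as well as size.

\section{\FPT algorithms for \DTSO and \DTDO}\label{S:fpt}

Let the \textit{cost} of a \DT be its size for \DTSO and its depth for \DTDO. We assume that $E$ contains both labels, as otherwise one leaf suffices.

Call $X\subseteq E$ \textit{$(k,t)$-feasible} if some \DT of cost at most $k$ has at most $t$ outliers in $X$, and a \textit{$(k,t)$-obstruction} otherwise. An obstruction contains both labels, and it remains an obstruction if we add examples or decrease $k$ or $t$. Let $A(X)$ be the set of features that are not constant on $X$. A small obstruction for cost $k-1$ leaves few choices for the root feature at cost $k$.

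\begin{lemma}\label{L:root}
Let $k\ge1$ and let $W$ be a $(k-1,t)$-obstruction. Then $|A(W)|\le\dm|W|$. Moreover, every \DT of cost at most $k$ with at most $t$ outliers in $W$ tests a feature of $A(W)$ at its root.
\end{lemma}
\begin{proof}
Fix one positive and one negative example in $W$, and pair each $e\in W$ with the fixed example of the opposite label. Each pair differs in at most $\dm$ features. The two fixed examples are paired with each other, so a feature on which no pair differs is constant on $W$. This gives the bound.

The tree is not a single leaf, since $W$ is an obstruction. If its root feature were constant on $W$, all of $W$ would go to one child. The subtree at that child would show that $W$ is $(k-1,t)$-feasible.
\end{proof}

For $k\ge1$, a \textit{division} of $(k,t)$ is a tuple $(k_1,t_1,k_2,t_2)$ of nonnegative integers with $t_1+t_2=t$, where $k_1+k_2=k-1$ for size and $k_1=k_2=k-1$ for depth. There are at most $k(t+1)$ divisions. Considering the two subtrees of the root gives the following.

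\begin{observation}\label{O:divide}
Some \DT with root test $f\le\lambda$ and cost at most $k$ has at most $t$ outliers in $X$ iff, for some division, $X[f\le\lambda]$ is $(k_1,t_1)$-feasible and $X[f>\lambda]$ is $(k_2,t_2)$-feasible.
\end{observation}

\noindent\textbf{Algorithm.}
The procedure $\Solve(X,k,t)$ returns either Yes or a subset of $X$.
\begin{enumerate}
\item If $k=0$, return $t+1$ positive and $t+1$ negative examples of $X$ if these exist, and return Yes otherwise.
\item Call $\Solve(X,k-1,t)$. If it returns Yes, return Yes. Otherwise let $W_0$ be its output.
\item For each $f\in A(W_0)$ and each division $(k_1,t_1,k_2,t_2)$ of $(k,t)$:
\begin{enumerate}
\item By binary search among the values of $f$ on $X$, find the least value $a$ for which $\Solve(X[f\le a],k_1,t_1)$ returns a set. Call this set $L$.
\item Call $\Solve(X[f\ge a],k_2,t_2)$. If it returns Yes, return Yes. Otherwise call its output $R$.
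\end{enumerate}
\item Return the union $W$ of $W_0$ and all the sets $L$ and $R$ (two per iteration of Step~3).
\end{enumerate}

\begin{lemma}\label{L:correct}
$\Solve(X,k,t)$ returns Yes if $X$ is $(k,t)$-feasible, and a $(k,t)$-obstruction contained in $X$ otherwise.
\end{lemma}
\begin{proof}
We show by induction on $k$ that every Yes is correct and every returned set is an obstruction. This is clear for Steps~1 and~2.

In Step~3, $X$ is a $(k-1,t)$-obstruction and hence a $(k_1,t_1)$-obstruction, so $a$ exists. Binary search finds it because supersets of obstructions are obstructions. By the minimality of $a$, the possibly empty set $X[f\le a-1]$ is $(k_1,t_1)$-feasible. So a Yes in Step~3(b) is correct, by Observation~\ref{O:divide} with $\lambda=a-1$.

Suppose that Step~4 returns $W$ and that some \DT of cost at most $k$ has at most $t$ outliers in $W$. As $W_0\subseteq W$, Lemma~\ref{L:root} shows that its root test is $f\le\lambda$ for some $f\in A(W_0)$. Choose a division for which $W[f\le\lambda]$ is $(k_1,t_1)$-feasible and $W[f>\lambda]$ is $(k_2,t_2)$-feasible. Let $a,L,R$ come from the iteration for $f$ and this division. If $\lambda\ge a$, then $W[f\le\lambda]$ contains the $(k_1,t_1)$-obstruction $L$. If $\lambda<a$, then $W[f>\lambda]$ contains the $(k_2,t_2)$-obstruction $R$. Both cases are impossible.
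\end{proof}

\begin{lemma}\label{L:time}
Let $k\ge1$ and $c=3\dm k(t+1)$. Then $\Solve(E,k,t)$ runs in time $c^{\mathcal O(2^k)}\|E\|^{\mathcal O(1)}$, where $\|E\|$ is the encoding length of $E$.
\end{lemma}
\begin{proof}
Let the \textit{level} of a call be its second argument; its third argument never exceeds $t$. Put $w_0=c$ and $w_j=cw_{j-1}^2$, so that $w_j=c^{2^{j+1}-1}$. We claim that a call of level $j$ returns at most $w_j$ examples. For $j=0$ this holds since $2(t+1)\le c$. For $j\ge1$, induction and Lemma~\ref{L:root} bound the number of iterations of Step~3 by $\dm w_{j-1}k(t+1)=cw_{j-1}/3$. All recursive calls have level below $j$, so
\[
|W|\le w_{j-1}+\tfrac{2}{3}c\,w_{j-1}^2\le w_j .
\]

Each iteration makes at most $b=\lceil\log_2|E|\rceil+2$ calls. So a call of level $j$ makes at most $w_jb$ calls directly, and the total number of calls is at most $(k+1)w_1\cdots w_k\,b^k$. Here $(k+1)w_1\cdots w_k=c^{\mathcal O(2^k)}$ and $b^k\le k!\exp(b)=\mathcal O(c^k|E|^2)$. The remaining work in each call is polynomial in $c$ and $\|E\|$.
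\end{proof}

Applying Lemmas~\ref{L:correct} and~\ref{L:time} with $k=s$ or $k=d$ (the case $k=0$ is just Step~1) yields the theorem.

\FPTT*

\section{Kernelization Complexity}\label{S:kernel}

To combine $N$ instances of \textsc{Vertex Cover}, we let the tree spend about $\log_2N$ tests on identifying the instance. We repeat every graph so often that these tests cannot pay for one more cover vertex in every copy.\footnote{In the composition as written in the arXiv version of~\cite{GZ}, edge examples from an odd and an even block have opposite labels and differ in five features. The construction here attains the stated bound of three.}

\medskip
\noindent\textbf{Construction.}
Let $G_1,\dots,G_N$ be graphs on $[n]$, let $k\le n$, and put $q=\lceil\log_2N\rceil+1$. The features are one integer feature $z$ and the Boolean features $[q]\times[n]$. Let $\langle j,Y\rangle$ denote the example that is $j$ on $z$, is $1$ on $Y\subseteq[q]\times[n]$, and is $0$ elsewhere. For each $j\in[N]$, the set $E$ contains the positive example $\langle j,\emptyset\rangle$, and the negative example $\langle j,\{(i,u),(i,v)\}\rangle$ for every $i\in[q]$ and every edge $uv$ of $G_j$. Set $d=qk+q-1$.

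\begin{lemma}\label{L:and}
$(E,d)$ is a Yes-instance of \DTD iff every $G_j$ has a vertex cover of size at most $k$.
\end{lemma}
\begin{proof}
Given such covers $C_1,\dots,C_N$, determine the value $j$ of $z$ with at most $q-1$ tests, and continue with the tree $T_{[q]\times C_j}$. The result has no outliers and has depth at most $d$.

Conversely, take a \DT of depth at most $d$ without outliers, and fix $j$. Let $S$ be given by Observation~\ref{O:path}(a) for $x=\langle j,\emptyset\rangle$. No negative example $\langle j,Y\rangle$ reaches the leaf of $x$, so every such $Y$ meets $S$. Hence $\{v:(i,v)\in S\}$ is a vertex cover of $G_j$ for every $i\in[q]$. Since $|S|<q(k+1)$, one of these covers has size at most $k$.
\end{proof}

The construction takes polynomial time, $\dm\le3$, and $d+|F|=q(n+k+1)$. Lemma~\ref{L:and} and Proposition~\ref{P:AND} therefore give the theorem.

\NoKernel*

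\section{Conclusion}

We reproved the hardness theorem of Gahlawat and Zehavi and its two companions. The lower bounds inspect only the path taken by one point, and the algorithm reasons only about the root.

The algorithm also shows that every No-instance of \DTSO or \DTDO contains a No-instance whose number of examples is bounded in terms of $\dm$, $t$, and $s$ or $d$. This bound and our running time are doubly exponential in $s$, and we claim no speedup over earlier algorithms for size. The following would be a step towards one.

\begin{question}
Does every No-instance $(E,s,t)$ of \DTSO contain a No-instance with at most $(\dm+t+1)^{s^{\mathcal O(1)}}$ examples that an equally simple recursion can find?
\end{question}

\begin{thebibliography}{99}

\bibitem{BJK}
H.~L. Bodlaender, B.~M.~P. Jansen, and S.~Kratsch.
Kernelization lower bounds by cross-composition.
\emph{SIAM J. Discrete Math.} 28(1):277--305, 2014.

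\bibitem{BW}
H.~Buhrman and R.~de~Wolf.
Complexity measures and decision tree complexity: a survey.
\emph{Theoret. Comput. Sci.} 288(1):21--43, 2002.

\bibitem{book}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{DF}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoret. Comput. Sci.} 141:109--131, 1995.

\bibitem{Drucker}
A.~Drucker.
New limits to classical and quantum instance compression.
\emph{SIAM J. Comput.} 44(5):1443--1479, 2015.

\bibitem{EOPS}
E.~Eiben, S.~Ordyniak, G.~Paesani, and S.~Szeider.
Learning small decision trees with large domain.
In \emph{Proc. IJCAI 2023}, pages 3184--3192.

\bibitem{GZ}
H.~Gahlawat and M.~Zehavi.
Learning small decision trees with few outliers: A parameterized perspective.
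arXiv:2505.15648, 2025. Preliminary version in \emph{Proc. AAAI 2024}.

\bibitem{GNW}
J.~Guo, R.~Niedermeier, and S.~Wernicke.
Parameterized complexity of Vertex Cover variants.
\emph{Theory Comput. Syst.} 41(3):501--520, 2007.

\bibitem{HSS}
J.~Harviainen, F.~Sommer, and M.~Sorge.
Improving decision trees through the lens of parameterized local search.
arXiv:2510.12726, 2025.

\bibitem{HR}
L.~Hyafil and R.~L. Rivest.
Constructing optimal binary decision trees is NP-complete.
\emph{Inform. Process. Lett.} 5(1):15--17, 1976.

\bibitem{KKSS}
C.~Komusiewicz, P.~Kunz, F.~Sommer, and M.~Sorge.
On computing optimal tree ensembles.
In \emph{Proc. ICML 2023}. Full version: arXiv:2306.04423.

\bibitem{OS}
S.~Ordyniak and S.~Szeider.
Parameterized complexity of small decision tree learning.
In \emph{Proc. AAAI 2021}.

\end{thebibliography}

\end{document}
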